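# Stepwise estimation of well-conditioned Gaussian copulas along arbitrary vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for the stepwise estimator in high-dimensional vine copulas relies on dependence that fades in the higher trees, and simulations suggest that some vine structures are much harder to estimate than others. Such comparisons fix the pair copulas, so they change the distribution together with the structure. We ask what remains of these effects when the distribution is fixed instead. For Gaussian copulas, the sensitivity of any vine to its parameters equals the square root of a condition number of the correlation matrix, up to a polynomial in the dimension $d$. If this condition number is bounded, the rank-based stepwise estimator is consistent whenever $d(\ln n)^2=o(n)$. This needs no decay of dependence and holds simultaneously for all structures, including those selected from the data. For a fixed structure, each parameter is estimated efficiently when $d(\ln n)^2=o(n^{3/4})$. The proofs rest on a property of all simplified vines: every edge splits the variables outside its conditioning set into two sides, and its pair copula affects only the dependence between them.

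**Keywords:** vine copula, stepwise estimation, partial correlation, condition number, structure selection

## 1. Introduction

A vine copula builds a $d$-dimensional distribution from $d(d-1)/2$ pair copulas, arranged in a sequence of trees [3]. Its parameters are usually estimated one tree at a time [1]. Each step uses data transformed with all earlier estimates, so errors can accumulate. For fixed $d$, Hobæk Haff [15] proved that the rank-based stepwise estimator is asymptotically normal, and semiparametrically efficient for Gaussian copulas.

Gauss and Nagler [12] developed a theory for growing $d$. Their central assumption limits the influence of earlier parameters on later estimating equations. For untruncated Gaussian vines they check it numerically, in models whose parameters decrease with the tree level. With nonparametric margins, they also need $d^3=o(n)$ for consistency and $d^4=o(n)$ for asymptotic normality. Their simulations indicate that D-vines are harder to estimate than C-vines with the same pair copulas.

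However, a C-vine and a D-vine with the same pair copulas are in general different distributions. Is the difficulty a property of the vine or of the distribution? Gaussian copulas are the natural setting for this question, because each of them is a simplified vine copula along *every* structure.

We show that, up to polynomial factors in $d$, the sensitivity of a Gaussian vine is a property of the distribution. We then prove that a well-conditioned Gaussian copula can be estimated stepwise along any vine, with a number of parameters close to $n^2$. To our knowledge, these are the first high-dimensional guarantees for untruncated vines that require no decay of dependence, or that remain valid after structure selection, for example by the algorithm of [11].

The main step is a deterministic comparison of the stepwise fit with the Gram matrix of the data. Its exact case, in which this matrix has unit diagonal, corresponds to the population result for Gaussian D-vines in [13]. With ranks, the Gram matrix is the normal-scores matrix, which is studied entrywise in [21] and spectrally in [16]. Those two papers do not treat the stepwise estimator, whose fit differs from that matrix.

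Section 2 introduces notation, and Section 3 states the results. Section 4 applies them to the Gaussian models simulated in [12], and Section 5 discusses their limits. The proofs are given in two appendices.

## 2. Background

### 2.1. Regular Vines and Sampling Orders

Let $\mathcal V=(T_1,\dots,T_{d-1})$ be an R-vine on $[d]=\{1,\dots,d\}$, $d\ge2$. An edge of $T_t$ is written $e=(a,b;D)$, where $|D|=t-1$. We abbreviate $D\cup\{a\}$ by $aD$ and set $V_e=D\cup\{a,b\}$. The *vine sets* are the empty set, the singletons and the sets $V_e$, among which is $[d]$. We use two standard facts [3, 18].

- **(V1)** Each pair $\{a,b\}$ is the conditioned set of exactly one edge $e$. We write $V_{ab}=V_e$ and put $V_{bb}=\{b\}$.
- **(V2)** For each edge $(a,b;D)$, the sets $D$, $aD$ and $bD$ are vine sets.

A *sampling order* [7] of a vine set is an ordering whose initial segments are all vine sets. The set is $[d]$ unless stated otherwise. If a sampling order starts with the elements of $D$, followed by $a$ and $b$, then exchanging $a$ and $b$ gives another sampling order. We call this a *flip* at $(a,b;D)$.

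### 2.2. Gaussian Vines and the Stepwise Estimator

Let $\iota_c$ be the $c$-th coordinate vector and $P_A$ the projection onto the coordinates in $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for universal constants. For a positive definite matrix $M$, a vector $x$ and a symmetric matrix $E$, define
$$
\langle x,y\rangle_M=x^\top My,\qquad \|x\|_M^2=x^\top Mx,\qquad \|E\|_M=\|M^{-1/2}EM^{-1/2}\|.
$$

Let $\beta_{a|D}(M)$ be the $M$-orthogonal residual of $\iota_a$ on $\{\iota_c:c\in D\}$, normalized to $M$-length one. The partial correlation at $e$ is $\rho_e(M)=\langle\beta_{a|D},\beta_{b|D}\rangle_M$, and
$$
\beta_{a|bD}=\frac{\beta_{a|D}-\rho_e\beta_{b|D}}{\sqrt{1-\rho_e^2}}. \tag{1}
$$
Let $p=d(d-1)/2$. For each structure, $R\mapsto\theta=(\rho_e(R))_e$ is a bijection from the positive definite correlation matrices onto $(-1,1)^p$ [3]. The vine with Gaussian pair copulas and parameters $\theta$ is the Gaussian copula with matrix $R$.

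Let $Y$ be an $n\times d$ data matrix on the normal scale and $S=Y^\top Y/n$. The pseudo-observations at $e$ are $Yu$ and $Yv$, where $u=\beta_{a|D}$ and $v=\beta_{b|D}$ are computed from (1) with the estimates of the earlier trees. The average Gaussian score at the parameter value $r$ is
$$
\frac{1+r^2}{(1-r^2)^2}\Big(u^\top Sv-r-\frac{r\,m_e}{1+r^2}\Big),\qquad m_e=u^\top Su+v^\top Sv-2. \tag{2}
$$
The stepwise estimator $\hat\theta$ sets these scores to zero. We denote its correlation matrix by $\hat R$. Both depend on $\mathcal V$.

Finally, let $\kappa(M)$ be the smallest $k$ such that $\Lambda\preceq M\preceq k\Lambda$ for some positive diagonal $\Lambda$. This is the condition number after the best rescaling of the variables, so $\kappa(M)\le\lambda_{\max}(M)/\lambda_{\min}(M)$. Define
$$
\Gamma(M)=d\log_2(4d)\sqrt{\kappa(M)\,(1+\ln\kappa(M))}.
$$

## 3. Theoretical Results for Arbitrary Vine Structures

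### 3.1. The Effect of a Single Pair Copula

The two *sides* of an edge $e=(a,b;D)$ are
$$
A_e=\{c:a\in V_{cb}\},\qquad B_e=\{c:b\in V_{ca}\}.
$$
Together with $D$, they partition $[d]$ (Lemma 2). For $a<b$, the sides in the D-vine on $1,\dots,d$ are $\{c\le a\}$ and $\{c\ge b\}$. In the C-vine with roots $1,2,\dots$, we have $B_e=\{b\}$.

**Theorem 1 (Sides of an edge).** *Let $U$ follow a simplified vine copula whose pair copulas have positive densities. The distributions of $U_{A_e\cup D}$ and $U_{B_e\cup D}$ do not depend on the pair copula at $e=(a,b;D)$.*

The families are arbitrary here, and $A_e\cup D$ and $B_e\cup D$ need not be vine sets.

In the Gaussian case, the same argument gives the Jacobian of the vine parameterization in closed form. We use the angles $\omega_e=\arcsin\theta_e$ and define
$$
\Omega_e=R\big(\beta_{a|bD}\beta_{b|D}^\top-\beta_{b|D}\beta_{a|bD}^\top\big)R,
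$$
with all vectors $\beta$ computed from $R$.

**Theorem 2 (Sensitivity of a Gaussian vine).** *For every positive definite correlation matrix $R$ and every R-vine,*
$$
\frac{\partial R}{\partial\omega_e}=P_{A_e}\Omega_e-\Omega_eP_{A_e} \tag{3}
$$
*and*
$$
d^{-3/2}\sqrt{\kappa(R)}\;\le\;\max_e\Big\|\frac{\partial R}{\partial\omega_e}\Big\|_R\;\le\;\sqrt{\kappa(R)}.
$$

Differentiating the recursion (1) produces sums of products over all later trees, and termwise bounds can be exponential in $d$. Formula (3) shows that these sums collapse to a matrix of rank at most four. By the lower bound, no choice of structure removes a superpolynomial condition number.

### 3.2. A Deterministic Bound

Theorem 2 concerns one parameter at a time. In stepwise estimation, each error also changes all later estimates. The next result controls this feedback for any data set.

**Theorem 3 (Stability of the stepwise estimator).** *Let $S$ be positive definite and $\delta=\max_c|S_{cc}-1|<1/2$. The following holds for every R-vine.*

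1. *The estimating equations have exactly one solution in $(-1,1)^p$, and it maximizes the likelihood at every step. In every tree, the pseudo-observations have empirical second moments in $[1-\delta,1+\delta]$.*
2. *If $\delta\,\Gamma(S)\le1/16$, then*
$$
\|\hat R-S\|_S\le6\,\delta\,\Gamma(S),\qquad \max_e|\hat\theta_e-\rho_e(S)|\le\delta+C\delta^2\Gamma(S)^2 .
$$

*For C-vines, the factor $d\log_2(4d)$ in $\Gamma$ may be replaced by $2\sqrt d$.*

Thus the structure enters only through the failure of the columns of $Y$ to have second moment one. If normal margins are fitted by maximum likelihood, then $\delta=0$ and every vine returns the sample correlation matrix.

### 3.3. Known Margins

Let $X_1,\dots,X_n$ be *iid*, with continuous margins $F_c$ and a Gaussian copula with positive definite matrix $\Sigma$. Both $d$ and $\Sigma$ may depend on $n$. For each structure, the true parameters are $\theta_e^*=\rho_e(\Sigma)$.

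Let $Z_{ic}=\Phi^{-1}(F_c(X_{ic}))$. We write $S_U$, $\hat\theta_U$ and $\hat R_U$ for the quantities obtained with $Y=Z$.

- **(C1)** It holds that $\eta_U:=\Gamma(\Sigma)\sqrt{\ln d/n}\to0$.

**Theorem 4 (Consistency with known margins).** *Under (C1), with probability tending to one, the estimator exists and is unique for all structures. Moreover,*
$$
\max_{\mathcal V}\|\hat R_U-\Sigma\|_\Sigma=O_p(\eta_U),\qquad \max_{\mathcal V}\|\hat\theta_U-\theta^*\|_\infty=O_p\big(\sqrt{d/n}+\eta_U^2\big).
$$
*Along any non-random sequence of structures, $\|\hat\theta_U-\theta^*\|_\infty=O_p(\sqrt{\ln d/n}+\eta_U^2)$.*

For bounded $\kappa(\Sigma)$, condition (C1) means $p(\ln p)^3=o(n)$. The numerical checks in [12] suggest $p^2=o(n)$ under decaying dependence. For C-vines, the smaller value of $\Gamma$ weakens (C1) to $d\ln d=o(n)$.

### 3.4. Nonparametric Estimation of Margins

Let $\hat Z_{ic}=\Phi^{-1}(\operatorname{rank}(X_{ic})/(n+1))$, with ranks taken within columns. We write $S_X$, $\hat\theta_X$ and $\hat R_X$ for the quantities obtained with $Y=\hat Z$. Now $\delta$ is non-random and only $O(\ln n/n)$, so Theorem 3 allows much larger dimensions.

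- **(C2)** It holds that $\eta_X:=\big(\Gamma(\Sigma)+d/\lambda_{\min}(\Sigma)\big)\ln n/n\to0$.

**Theorem 5 (Consistency with nonparametric margins).** *Under (C2), with probability tending to one, the estimator exists and is unique for all structures. Moreover, $\max_{\mathcal V}\|\hat R_X-S_X\|_\Sigma=O_p(\eta_X)$, and*
$$
\max_{\mathcal V}\|\hat R_X-\Sigma\|_\Sigma=O_p\Big(\sqrt{\tfrac{d+\kappa(\Sigma)\ln d}{n}}+\eta_X\Big),\qquad 
\max_{\mathcal V}\|\hat\theta_X-\theta^*\|_\infty=O_p\Big(\sqrt{\tfrac dn}+\eta_X\Big).
$$
*All three rates tend to zero.*

For bounded $\kappa(\Sigma)$, we have $\eta_X\asymp d\ln d\ln n/n$, so $d(\ln n)^2=o(n)$ suffices. If $d(\ln n)^4=o(n)$, any two structures give fitted matrices at distance $o_p(\sqrt{d/n})$, which is below the sampling error of $S_U$.

The maximum over $\mathcal V$ covers every data-driven choice of structure. For such choices the rate $\sqrt{d/n}$ cannot be improved. The example is in the spirit of the worst case for post-selection inference in [4].

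**Proposition 1.** *Let $d\to\infty$ and $d(\ln n)^4=O(n)$. There are matrices $\Sigma$ with $\kappa(\Sigma)<6$ and a rank-based choice of D-vine such that $\|\hat\theta_X-\theta^*\|_\infty\ge\frac14\sqrt{d/n}$ with probability tending to one.*

Without selection, the estimator behaves like the sample partial correlations of the unobserved Gaussian data.

- **(C3)** The structure is non-random and $\kappa(\Sigma)=O(1)$.

**Theorem 6 (Rate and asymptotic normality with nonparametric margins).** *Under (C2) and (C3),*
$$
\max_e|\hat\theta_{X,e}-\rho_e(S_U)|=O_p(\eta_X^2)+o_p(n^{-1/2}).
$$
*If $d(\ln n)^2=o(n^{3/4})$, then $\|\hat\theta_X-\theta^*\|_\infty=O_p(\sqrt{\ln d/n})$ and, along any non-random sequence of edges,*
$$
\frac{\sqrt n\,(\hat\theta_{X,e}-\theta_e^*)}{1-\theta_e^{*2}}\to_d\mathcal N(0,1).
$$

The variance $(1-\theta_e^{*2})^2$ is the semiparametric bound from fixed dimensions [15, 17]. It is thus attained in every tree, with almost $n^{3/2}$ parameters in the model.

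## 4. Examples

The Gaussian models simulated in [12] are C- and D-vines with a common parameter $\theta_t$ in tree $T_t$.

**Proposition 2.** *Let $\theta_t\in[0,1)$ and $\Pi=\prod_{t<d}(1+\theta_t)/(1-\theta_t)$. Then*
$$
\kappa(\Sigma)\le2d^2\prod_{t<d}(1-\theta_t^2)^{-1}\ \text{ for the C-vine},\qquad 3d^{-3}\,\Pi\le\kappa(\Sigma)\le d^2\,\Pi\ \text{ for the D-vine}.
$$

The D-vine matrix is Toeplitz, and bounds of this kind go back to Cybenko [8]. For the six models in [12], we obtain the following orders of $\kappa(\Sigma)$.

| $\theta_t$ | C-vine | D-vine |
|---|---|---|
| $0.5^t$ | $O(d^2)$ | $O(d^2)$ |
| $1/(t+1)$ | $O(d)$ | $O(d)$ |
| $0.5/\sqrt{t+1}$ | $O(d^{9/4})$ | $\exp(2\sqrt d+O(\ln d))$ |

In the middle row, both vines represent the same matrix. All its correlations equal $1/2$, and its eigenvalues are $1/2$ and $(d+1)/2$.

Theorems 4 and 5 give consistency with a sample size polynomial in $d$ for five of these distributions, whichever vine is fitted to them. The sixth is precisely the Gaussian model whose errors did not stabilize at the standard rate in [12]. By Theorem 2, its sensitivity is $\exp(\sqrt d+O(\ln d))$ along every structure, including C-vines.

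Conversely, a well-conditioned copula need not have any vine along which all dependence decays.

**Proposition 3.** *There is $c_0>0$ such that, for infinitely many $d$, some $\Sigma$ with $\kappa(\Sigma)\le3$ has the following property. Every R-vine has an edge with $\theta_e^*\ge c_0$ in a tree $T_t$ with $t\ge c_0d$.*

## 5. Discussion

For Gaussian copulas, a polynomial condition number guarantees stepwise consistency with a polynomial sample size, along all vines at once. Neither a favorable structure nor decay of dependence is needed. This justifies estimation after structure selection without any analysis of the selection algorithm.

Our conditions on $n$ are sufficient, and we do not prove them necessary. In particular, the lower bound in Theorem 2 concerns the parameterization and does not by itself imply inconsistency. We also do not know whether the factor $d$ in $\Gamma$ can be lowered to $\sqrt d$ for all vines, as it can for C-vines. Polynomial differences between structures therefore remain possible.

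Unlike the theory in [12], Theorems 2–6 are specific to one family, and the normal limit concerns single parameters. Theorem 1 holds for all families. An extension of the other results would also need a substitute for the exact recursion (4) below, which keeps the second moments of Gaussian pseudo-observations under control.

## Appendix A. Proofs of the Main Results

We use three consequences of the definition of $\kappa$.

- **(K1)** For diagonal $\Delta$, it holds that $\|\Delta x\|_M\le\sqrt{\kappa(M)}\,\|\Delta\|\,\|x\|_M$.
- **(K2)** If $M$ has unit diagonal, then $\kappa(M)^{-1}\le\Lambda_{cc}\le1$. Hence $\kappa(M)^{-1}I\preceq M\preceq\kappa(M)I$.
- **(K3)** If $\|M'-M\|_M\le1/3$, then passing from $M$ to $M'$ changes each of $\kappa$, $\Gamma$ and $\|\cdot\|_M$ by a factor between $1/2$ and $2$.

We also use the standard Gaussian singular value bound [9].

- **(G)** Let $\hat M$ be the empirical second moment matrix of $m$ independent $\mathcal N(0,M)$ vectors in $\mathbb R^k$. If $\epsilon=\sqrt{k/m}+s\le1$ with $s>0$, then $\|\hat M-M\|_M\le3\epsilon$ with probability at least $1-2\exp(-ms^2/2)$.

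### A.1. Proof of Theorem 1

Write $U_{c|W}=C_{c|W}(U_c\mid U_W)$. For a sampling order $\pi$, let $\varepsilon^\pi_c=U_{c|W}$, where $W$ is the set of predecessors of $c$. This Rosenblatt transform is uniform on $[0,1]^d$, whatever the pair copulas are.

A flip at $f=(s,t;D')$ changes only two coordinates, from $(U_{s|D'},U_{t|sD'})$ to $(U_{s|tD'},U_{t|D'})$. Both pairs are images of $(U_{s|D'},U_{t|D'})$ under bijections formed from the conditional distribution functions of the pair copula at $f$. The flip therefore acts on $\varepsilon^\pi$ by a map that depends on this pair copula alone.

Fix $\pi$ with $a$ before $b$, and let $c\in A_e\cup D$. By Lemma 2(a), some sampling order $\pi'$ starts with $c$ and has $a$ before $b$. By Lemma 1(d), it is reached from $\pi$ without a flip at $e$. Hence $U_c=\varepsilon_c^{\pi'}$ is a function of $\varepsilon^\pi$ that does not involve the pair copula at $e$. The same $\pi$ serves for all such $c$, which proves the claim for $A_e\cup D$. The other side is symmetric. ∎

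### A.2. Proof of Theorem 2

*The derivative.* For a sampling order $\pi$, let $L_\pi$ have $c$-th column $R\beta_{c|W}$, where $W$ is the set of predecessors of $c$. These vectors $\beta_{c|W}$ form an $R$-orthonormal basis. Thus $R=L_\pi L_\pi^\top$, and row $c$ of $L_\pi$ equals $\iota_c^\top$ if $\pi$ starts with $c$.

Let $\pi$ start with $D,a,b$, and let $\pi'$ be its flip at $e$. By (1),
$$
\beta_{a|bD}=\cos\omega_e\,\beta_{a|D}-\sin\omega_e\,\beta_{b|aD},\qquad \beta_{b|D}=\sin\omega_e\,\beta_{a|D}+\cos\omega_e\,\beta_{b|aD}.
$$
Hence $L_{\pi'}=L_\pi\exp(\omega_eG)$ with $G=\iota_a\iota_b^\top-\iota_b\iota_a^\top$. (Such rotations between Cholesky factors are used in [10] to compute partial correlations.) In particular,
$$
\Omega_e=L_{\pi'}GL_{\pi'}^\top=L_\pi GL_\pi^\top .
$$

By Lemma 1, each row of $L_\pi$ is a coordinate vector times a product of such rotations, so $R$ is smooth in $\omega$. As in A.1, the rows of $L_\pi$ indexed by $A_e\cup D$ do not depend on $\omega_e$. Neither do the rows of $L_{\pi'}$ indexed by $B_e\cup D$. The two corresponding principal submatrices of $R$ thus have derivative zero.

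For $c\in A_e$ and $c'\in B_e$, differentiating the $(c,c')$ entry of $R=L_\pi\exp(\omega_eG)L_{\pi'}^\top$ gives $(L_\pi GL_\pi^\top)_{cc'}=(\Omega_e)_{cc'}$. Since $\Omega_e$ is skew-symmetric and its rows in $D$ vanish, this is (3).

*The upper bound.* The vectors $\beta_{a|bD}$ and $\beta_{b|D}$ are $R$-orthonormal, so $|x^\top\Omega_ey|\le\|x\|_R\|y\|_R$. Using $y^\top\Omega_ey=0$ and (K1),
$$
\Big|y^\top\frac{\partial R}{\partial\omega_e}y\Big|=\big|((2P_{A_e}-I)y)^\top\Omega_ey\big|\le\sqrt{\kappa(R)}\,\|y\|_R^2 .
$$

*The lower bound.* Let $g=\max_e\|\partial R/\partial\omega_e\|_R$. Fix $c$, and put $\sigma=(R^{-1})_{cc}^{-1/2}$ and $y=\sigma R^{-1}\iota_c$. Then $\|y\|_R=1$ and $y_c=1/\sigma$.

For an edge $e=(c,b;\emptyset)$ of $T_1$, let $z_e=\beta_{b|c}=(\iota_b-\sin\omega_e\,\iota_c)/\cos\omega_e$. Here $\Omega_e=R(\iota_cz_e^\top-z_e\iota_c^\top)R$, so
$$
\Omega_ez_e=R\iota_c,\qquad y^\top\Omega_e=\frac{\sigma\,\iota_b^\top R}{\cos\omega_e},\qquad P_{B_e}z_e=\frac{\iota_b}{\cos\omega_e}.
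$$
As $P_{A_e}=I-P_{B_e}$, formula (3) yields
$$
g\ge y^\top(\Omega_eP_{B_e}-P_{B_e}\Omega_e)z_e=\frac{\sigma}{\cos^2\omega_e}-y^\top P_{B_e}R\iota_c .
$$

Sum over the $\deg(c)$ edges of $T_1$ at $c$. By Lemma 2(b), their sides $B_e$ partition $[d]\setminus\{c\}$. Also $y^\top(I-\iota_c\iota_c^\top)R\iota_c=\sigma-1/\sigma$. We obtain $\deg(c)\,g\ge1/\sigma$.

In a tree, the degrees of adjacent nodes sum to at most $d$, so $\sum_c\deg(c)^2\le d^2$. Therefore $\kappa(R)\le d\operatorname{tr}R^{-1}\le d^3g^2$. ∎

### A.3. Proof of Theorem 3

*Step 1: second moments.* For the vectors computed by the algorithm, put $m_{a|D}=\beta_{a|D}^\top S\beta_{a|D}-1$. We show by induction over the trees that $|m_{a|D}|\le\delta$. This is clear for $D=\emptyset$.

At an edge $e$, we then have $|m_e|\le2\delta<1$. The function $r\mapsto r+rm_e/(1+r^2)$ has positive derivative on $[-1,1]$ and end values $\pm(1+m_e/2)$. Since $u$ and $v$ are linearly independent, $|u^\top Sv|<1+m_e/2$. So (2) has exactly one zero $\hat\theta_e$, where it changes sign from positive to negative. This zero depends continuously on $S$.

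Substituting $u^\top Sv=\hat\theta_e+\hat\theta_em_e/(1+\hat\theta_e^2)$ into the second moment of (1) gives
$$
m_{a|bD}=\frac{m_{a|D}-\hat\theta_e^2\,m_{b|D}}{1+\hat\theta_e^2}. \tag{4}
$$
The absolute values of the two coefficients sum to one. This completes the induction and proves part 1.

*Step 2: a bound in terms of the fitted matrix.* Write $R=\hat R$, $\kappa=\kappa(R)$ and $E=S-R$, and let $\Delta$ be the diagonal part of $E$. We show that
$$
\|E\|_R\le2\delta\,\Gamma(R). \tag{5}
$$

The vectors computed by the algorithm are the $\beta(R)$. Hence $m_e=u^\top Eu+v^\top Ev$, and the estimating equation reads $u^\top Ev=\hat\theta_em_e/(1+\hat\theta_e^2)$. Let a dot denote the derivative at $R$ in direction $E$. By Lemma 3,
$$
\dot\rho_e=\frac{\hat\theta_e(1-\hat\theta_e^2)}{2(1+\hat\theta_e^2)}\,m_e,\qquad\text{so}\qquad|\dot\rho_e|\le|\dot\omega_e|\le\delta|\hat\theta_e|. \tag{6}
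$$

Every positive definite $M$ equals $\operatorname{diag}(M)^{1/2}R(\omega(M))\operatorname{diag}(M)^{1/2}$, where $\omega_e(M)=\arcsin\rho_e(M)$. Differentiating this identity gives
$$
E=\tfrac12(\Delta R+R\Delta)+\sum_e\dot\omega_e\frac{\partial R}{\partial\omega_e}.
$$
For $\|y\|_R=1$, it follows from (K1), (3) and (6) that
$$
|y^\top Ey|\le\delta\sqrt\kappa+2\delta\sum_e|\hat\theta_e|\,\big|(P_{A_e}y)^\top\Omega_ey\big|. \tag{7}
$$

Split the edges into the $d-1$ columns of Lemma 2(c), and consider one column $e_k=(a_k,b;D_k)$, $k<b$. The vectors $u_k=\beta_{a_k|bD_k}$ are $R$-orthonormal. By the definition of $\Omega_e$ and (K1),
$$
\big|(P_{A_{e_k}}y)^\top\Omega_{e_k}y\big|\le|\langle P_{A_{e_k}}y,u_k\rangle_R|+\sqrt\kappa\,|\langle y,u_k\rangle_R|.
$$
The sides $A_{e_k}$ are nested. By Lemma 4 and Bessel's inequality, the right-hand side has $\ell^2$ norm over $k$ at most $\sqrt\kappa\log_2(4d)$.

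By (1), the $b$-th coordinate of $\beta_{b|\{1,\dots,b-1\}}$ is $\prod_k(1-\hat\theta_{e_k}^2)^{-1/2}$. By (K2), it is at most $\sqrt\kappa$. Thus $\sum_k\hat\theta_{e_k}^2\le\ln\kappa$. The Cauchy–Schwarz inequality within each column now gives
$$
|y^\top Ey|\le\delta\sqrt\kappa+2\delta(d-1)\log_2(4d)\sqrt{\kappa\ln\kappa},
$$
which implies (5).

In a C-vine, order the variables by their roots, so that $B_{e_k}=\{b\}$. Then
$$
|(P_{A_{e_k}}y)^\top\Omega_{e_k}y|=|y_b\,\iota_b^\top\Omega_{e_k}y|\le|y_b|\,|\langle y,u_k\rangle_R|,
$$
because $\langle\iota_b,u_k\rangle_R=0$. The sum in (7) is at most $\sqrt{\ln\kappa}\sum_b|y_b|\le\sqrt{d\kappa\ln\kappa}$. This gives (5) with the smaller $\Gamma$.

*Step 3: replacing $\hat R$ by $S$.* For $\tau\in[0,1]$, let $S_\tau$ be the diagonal rescaling of $S$ with diagonal entries $1+\tau(S_{cc}-1)$. Then $\Gamma(S_\tau)=\Gamma(S)$. Let $R_\tau$ be the stepwise fit to $S_\tau$, and put $\epsilon(\tau)=\|S_\tau-R_\tau\|_{R_\tau}$.

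This function is continuous by Step 1, and $\epsilon(0)=0$ by (5). Whenever $\epsilon(\tau)\le1/3$, (K3) and (5) give $\epsilon(\tau)\le4\delta\Gamma(S)\le1/4$. By continuity, this bound holds on all of $[0,1]$.

At $\tau=1$ it implies $S\succeq\frac34\hat R$, so $\|E\|_S\le6\delta\Gamma(S)$. Finally, Lemma 3 and (6) give $|\rho_e(S)-\hat\theta_e|\le\delta+C\epsilon(1)^2$. ∎

### A.4. Proof of Theorem 4

Condition (C1) implies $d=o(n)$. By (G) and a union bound,
$$
\|S_U-\Sigma\|_\Sigma=O_p(\sqrt{d/n}),\qquad\delta=O_p(\sqrt{\ln d/n}).
$$
By (K3), $\delta\Gamma(S_U)=O_p(\eta_U)$. None of these quantities depends on the structure, so Theorem 3 and Lemma 3 give the uniform claims.

For a fixed edge, a Schur complement of a Wishart matrix is again Wishart [2]. Thus $\rho_e(S_U)$ is distributed as the uncentered sample correlation of $n-|D|$ independent normal pairs with correlation $\theta_e^*$. Using (G) with $k=2$, Lemma 3 and a union bound, we find for a non-random structure that
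$$
\max_e|\rho_e(S_U)-\theta_e^*|=O_p(\sqrt{\ln d/n}). \tag{8}
$$
Together with Theorem 3, this proves the last claim. ∎

### A.5. Proof of Theorem 5

Condition (C2) implies $d=o(n)$. It also implies $\kappa(\Sigma)\ln d/n\to0$, because $\kappa(\Sigma)\le d/\lambda_{\min}(\Sigma)$.

Write $S_X=Q\tilde SQ$ and $H=\tilde S-S_U$ as in Lemma 5. Since $\|H\|_\Sigma\le d\max_{c,c'}|H_{cc'}|/\lambda_{\min}(\Sigma)$,
$$
\|H\|_\Sigma=O_p(\eta_X),\qquad\|\tilde S-\Sigma\|_\Sigma=O_p(\sqrt{d/n}+\eta_X). \tag{9}
$$
Applying (K1) to $Q-I$, and then (K3), gives $\|S_X-\tilde S\|_\Sigma=O_p(\sqrt{\kappa(\Sigma)\ln d/n})$.

Hence $\|S_X-\Sigma\|_\Sigma=o_p(1)$, and Lemma 5(a) gives $\delta\Gamma(S_X)=O_p(\eta_X)$. Theorem 3 yields existence, uniqueness and both matrix bounds. Partial correlations are invariant under positive diagonal rescaling, so it also yields
$$
\max_{\mathcal V}\max_e|\hat\theta_{X,e}-\rho_e(\tilde S)|=O_p(\ln n/n+\eta_X^2). \tag{10}
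$$
The bound on the parameters follows from (9), (10) and Lemma 3. ∎

### A.6. Proof of Theorem 6

By (10), it suffices to compare $\rho_e(S_U+H)$ with $\rho_e(S_U)$. Apply Lemma 3 with $M=S_U$. By (9), the remainder is $O_p(\eta_X^2)$.

The linear term is a combination, with bounded coefficients, of expressions $\hat x^\top H\hat x'$, where $\hat x,\hat x'\in\{\beta_{a|D}(S_U),\beta_{b|D}(S_U)\}$. Let $x,x'$ be the corresponding vectors for $\Sigma$. These are non-random, and there are at most $d^2$ of them over all edges. Lemma 3 and (K2) give $\|\hat x-x\|=O_p(\sqrt{d/n})$ uniformly.

Expanding $\hat x^\top H\hat x'$ around $x,x'$, and using Lemma 5(c) and (9), we obtain uniformly
$$
|\hat x^\top H\hat x'|=O_p\Big(\frac{\sqrt d\ln n+(\ln n)^2}{n}+\frac dn\,\eta_X\Big).
$$
We have $d/n\le\eta_X$. The term $\sqrt d\ln n/n$ is $o(n^{-1/2})$ when $d\le n^{4/5}$, and at most $\eta_X^2$ otherwise. This proves the first claim.

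If $d(\ln n)^2=o(n^{3/4})$, then $\eta_X^2=o(n^{-1/2})$, and (8) gives the rate. By the Wishart representation in A.4 and Lemma 3, $\rho_e(S_U)-\theta_e^*$ is distributed as an average of $n-|D|\sim n$ independent copies of
$$
\xi\xi'-\tfrac12\theta_e^*(\xi^2+\xi'^2),
$$
plus $O_p(1/n)$. Here $\xi,\xi'$ are standard normal with correlation $\theta_e^*$. The summands are centered, have bounded fourth moments and have variance $(1-\theta_e^{*2})^2\ge\kappa(\Sigma)^{-2}$. Lyapunov's central limit theorem completes the proof. ∎

### A.7. Proof of Proposition 1

Put $m=d-2$. Let $\Sigma$ be the covariance matrix of $(\xi_1,\dots,\xi_d)$, where $\xi_0,\xi_2,\dots,\xi_d$ are independent standard normal and
$$
\xi_1=2^{-1/2}\Big(\xi_0+m^{-1/2}\sum_{k\ge3}\xi_k\Big).
$$
Its extreme eigenvalues are $1\pm2^{-1/2}$, so $\kappa(\Sigma)<6$.

Set $D=\{k\ge3:(S_X)_{2k}<0\}$, and choose a D-vine whose path starts with $1,D,2$. It contains $e=(1,2;D)$. Since $\xi_2$ is independent of the other coordinates, $\theta_e^*=0$ and $\beta_{2|D}(\Sigma)=\iota_2$. Also,
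$$
\beta_{1|D}(\Sigma)=\sigma^{-1}\Big(\iota_1-(2m)^{-1/2}\sum_{k\in D}\iota_k\Big)\quad\text{for some }\sigma\in[2^{-1/2},1].
$$

Here $\eta_X=O(\sqrt{d/n})$. Lemma 3, (9) and (10) give
$$
\hat\theta_{X,e}=\sigma^{-1}\Big(\tilde S_{12}+(2m)^{-1/2}\sum_{k\ge3}\max(-\tilde S_{2k},0)\Big)+o_p(\sqrt{d/n}).
$$
By Lemma 5(b), we may replace $\tilde S$ by $S_U$, and $(S_U)_{12}=O_p(n^{-1/2})$ is negligible. Given the second column of $Z$, the $(S_U)_{2k}$ are independent centered normal variables with common variance $(1+o_p(1))/n$. The bracket is therefore $(1+o_p(1))\sqrt{d/(4\pi n)}$. Since $4\pi<16$, the claim follows. ∎

### A.8. Proof of Proposition 2

Both upper bounds use $\kappa(\Sigma)\le d\operatorname{tr}\Sigma^{-1}=d\sum_b\|\beta_{b|\{1,\dots,b-1\}}\|^2$.

In the C-vine, induction with (1) gives, for $b>t$,
$$
\beta_{b|\{1,\dots,t\}}=(\iota_b-\mu_t)\prod_{s\le t}(1-\theta_s^2)^{-1/2},\qquad\mu_t=(1-\theta_t)\mu_{t-1}+\theta_t\iota_t,\quad\mu_0=0.
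$$
As $\|\mu_t\|_1\le1$ and $(\mu_t)_b=0$, we have $\|\iota_b-\mu_t\|^2\le2$. In the D-vine, (1) gives $\|\beta\|_1\le\sqrt\Pi$ for each of the vectors involved. This proves the upper bounds.

For the lower bound, let $w_c=c-(d+1)/2$, so that $\|w\|^2\le d^3/12$. Define
$$
f_{t,i}=w^\top\beta_{i+t|\{i,\dots,i+t-1\}},\qquad g_{t,i}=w^\top\beta_{i|\{i+1,\dots,i+t\}}.
$$
By (1),
$$
f_{t,i}-g_{t,i}=\sqrt{\frac{1+\theta_t}{1-\theta_t}}\,(f_{t-1,i+1}-g_{t-1,i}).
$$
For fixed $t$, the vectors defining $f_{t,i}$ are shifts of one another. By (1), their coordinate sum is $\prod_{s\le t}\sqrt{(1-\theta_s)/(1+\theta_s)}>0$, so $f_{t,i+1}\ge f_{t,i}$.

Starting from $f_{0,i+1}-g_{0,i}=1$, we get $f_{d-1,1}-g_{d-1,1}\ge\sqrt\Pi$. By (K2), the left-hand side is at most $2\sqrt{\kappa(\Sigma)}\,\|w\|$. ∎

### A.9. Proof of Proposition 3

For infinitely many $d$, there are graphs on $[d]$ with degrees bounded by a constant $r$ and treewidth at least a constant multiple of $d$, namely expanders [14]. Let $K$ be the identity minus $1/(2r)$ times the adjacency matrix. Its eigenvalues lie in $[1/2,3/2]$. Rescaling $K^{-1}$ to unit diagonal gives $\Sigma$ with $\kappa(\Sigma)\le3$.

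Marginalizing out a variable $k$ replaces $K_{ij}$ by $K_{ij}-K_{ik}K_{kj}/K_{kk}$. While the off-diagonal entries are nonpositive, this increases no entry. Hence adjacent variables have partial correlation at least $1/(2r)$ given any conditioning set.

It remains to show that the conditioned pairs of $T_1,\dots,T_t$ form a graph of treewidth at most $t$. By Lemma 2(c), the neighbors of $b$ in this graph among $1,\dots,b-1$ form a vine set with at most $t$ elements. By Lemma 1(a), they form a clique, which gives the bound. Some adjacent pair of the expander must therefore occur in a tree whose level is at least its treewidth. ∎

## Appendix B. Lemmas

The first lemma is elementary. Connectedness properties like (d) are familiar for single-peaked domains in voting theory [20].

**Lemma 1.**

- **(a)** *A vine set containing $a$ and $b$ contains $V_{ab}$. Hence a proper vine subset of $V_{ab}$ omits $a$ or $b$, and distinct edges have distinct sets $V_e$.*
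- **(b)** *Intersections of vine sets are vine sets.*
- **(c)** *Any increasing sequence of vine sets consists of initial segments of one sampling order.*
- **(d)** *Two sampling orders $\pi,\pi'$ of a vine set are joined by flips that exchange only pairs ordered differently in $\pi$ and $\pi'$.*

*Proof.* (a) Use induction on the size of the set $V_{st}$ containing $a,b$. Either $\{a,b\}=\{s,t\}$, or $a,b$ both lie in one of the smaller vine sets $V_{st}\setminus\{s\}$ and $V_{st}\setminus\{t\}$. In the second case $V_{ab}\subsetneq V_{st}$.

(b) Sets with at most one element are trivial. If $V_{st}\not\subseteq W$, then $W$ omits one of $s,t$, say $s$. So $V_{st}\cap W=(V_{st}\setminus\{s\})\cap W$, and induction on the size applies.

(c) If $W\subsetneq V_{st}$, then by (a) one of $V_{st}\setminus\{s\}$ and $V_{st}\setminus\{t\}$ contains $W$. Add $\emptyset$ and $[d]$ to the sequence, and insert such sets until all steps have size one.

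(d) Use induction on the size of the set $V_e$, where $e=(s,t;D)$. By (a), each order ends in $s$ or $t$. If the last elements agree, remove them and apply the induction hypothesis.

Otherwise let $\pi$ end in $t$ and $\pi'$ in $s$. The restriction $\pi_D$ of $\pi$ to $D$ is a sampling order by (b). Consider
$$
\pi\ \to\ (\pi_D,s,t)\ \to\ (\pi_D,t,s)\ \to\ \pi'.
$$
The middle step is a flip, and the induction hypothesis applies to the other two. The first step exchanges only pairs $\{s,c\}$ with $s$ before $c$ in $\pi$. The last exchanges only pairs in $D$ on which $\pi$ and $\pi'$ differ, and pairs $\{t,c\}$ with $t$ before $c$ in $\pi'$. All these pairs, and $\{s,t\}$, are ordered differently in $\pi$ and $\pi'$. ∎

**Lemma 2.**

- **(a)** *For $e=(a,b;D)$, the sets $A_e,B_e,D$ partition $[d]$. Each $c\in A_e\cup D$ starts a sampling order with $a$ before $b$, and each $c\in B_e\cup D$ starts one with $b$ before $a$.*
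- **(b)** *For an edge of $T_1$, the sides are the two components of $T_1-e$.*
- **(c)** *Label the variables so that $(1,\dots,d)$ is a sampling order. For each $b\ge2$, the edges with conditioned set $\{a,b\}$, $a<b$, form a column $e_k=(a_k,b;D_k)$, $k=1,\dots,b-1$, where $D_k=\{a_1,\dots,a_{k-1}\}$. The sets $D_1,\dots,D_b$ are vine sets, and $A_{e_1}\supseteq A_{e_2}\supseteq\cdots$.*

*Proof.* (a) Clearly $a$ lies only in $A_e$ and $b$ only in $B_e$. For any other $c$, let $V_f$ be the smallest vine set containing $a,b,c$. By minimality and (V2), both conditioned variables of $f$ lie in $\{a,b,c\}$. So exactly one of $V_{cb}$, $V_{ca}$, $V_{ab}$ equals $V_f$. These three cases are equivalent to $c\in A_e$, $c\in B_e$ and $c\in D$.

For the orders, apply Lemma 1(c) to $\{c\}\subseteq aD$ if $c\in D$, and to $\{c\}\subseteq V_{cb}\setminus\{b\}$ if $c\in A_e$. The other side is symmetric.

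(b) By (V2) and induction, every nonempty vine set is connected in $T_1$. If $c$ is in the component of $a$, then $V_{cb}$ therefore contains $a$. The same holds with $a$ and $b$ exchanged.

(c) Take a sampling order $(b,a_1,\dots,a_{b-1})$ of $\{1,\dots,b\}$. Removing $a_k$ from the vine set $bD_{k+1}$ leaves a vine set. So does removing $b$, since $D_{k+1}=bD_{k+1}\cap\{1,\dots,b-1\}$. By Lemma 1(a), $a_k$ and $b$ are its conditioned variables. Finally, if $a_k\in V_{cb}$, then $V_{cb}\supseteq V_{a_kb}\supseteq D_k$. This proves the nesting. ∎

**Lemma 3.** *Let $\|E\|_M=\epsilon\le1/2$ and $e=(a,b;D)$. With $u=\beta_{a|D}(M)$, $v=\beta_{b|D}(M)$ and $\rho=\rho_e(M)$,*
$$
\Big|\rho_e(M+E)-\rho-u^\top Ev+\frac\rho2(u^\top Eu+v^\top Ev)\Big|\le C\epsilon^2 .
$$
*Moreover, $|\rho_e(M+E)-\rho|\le C\epsilon$ and $\|\beta_{a|D}(M+E)-u\|_M\le C\epsilon$.*

*Proof.* Let the columns of $F$ be an $M$-orthonormal basis of the span of $\{\iota_c:c\in D\}$. For $x\in\{u,v\}$, the $(M+E)$-orthogonal residual on this span is
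$$
\tilde x=x-F(I+F^\top EF)^{-1}F^\top Ex .
$$
Thus $\|\tilde x-x\|_M\le2\epsilon$, and for $x,x'\in\{u,v\}$,
$$
\langle\tilde x,\tilde x'\rangle_{M+E}=\langle x,x'\rangle_M+x^\top Ex'-x^\top EF(I+F^\top EF)^{-1}F^\top Ex'.
$$
The last term is at most $2\epsilon^2$ in absolute value, and $\|\tilde x\|_{M+E}^2\in[1-\epsilon,1+\epsilon]$. Normalizing $\tilde u,\tilde v$ gives the vectors $\beta(M+E)$. The claims follow by expanding $(r,s,s')\mapsto r/\sqrt{ss'}$ at $(\rho,1,1)$. ∎

The next lemma uses the classical dyadic argument for triangular truncation; see [19].

**Lemma 4.** *Let $u_1,\dots,u_m$ be $R$-orthonormal, let the sets $A_1,\dots,A_m\subseteq[d]$ be nested, and let $\|y\|_R=1$. Then*
$$
\Big(\sum_k\langle P_{A_k}y,u_k\rangle_R^2\Big)^{1/2}\le\sqrt{\kappa(R)}\,\log_2(2m).
$$

*Proof.* Reindex so that the sets increase, and put $A_0=\emptyset$. For an integer interval $J=(i,j]$, let $y_J=P_{A_j\setminus A_i}y$. Each interval $(0,k]$ is a disjoint union of dyadic intervals, with at most one of each length.

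Fix a length, and let $J$ range over the dyadic subintervals of $(0,m]$ of that length. The $y_J$ have disjoint supports. With $\Lambda\preceq R\preceq\kappa(R)\Lambda$, Bessel's inequality gives
$$
\sum_J\sum_k\langle y_J,u_k\rangle_R^2\le\sum_J\|y_J\|_R^2\le\kappa(R)\,y^\top\Lambda y\le\kappa(R).
$$
There are at most $\log_2(2m)$ lengths, and the triangle inequality finishes the proof. ∎

Part (b) of the last lemma is a weaker form of the entrywise comparison in [21]. We include a proof because part (c) uses the same construction.

**Lemma 5.** *Let $d=o(n)$.*

- **(a)** *The diagonal entries of $S_X$ equal $1+O(\ln n/n)$.*
- **(b)** *We can write $S_X=Q\tilde SQ$, where $Q$ is positive diagonal, $\|Q-I\|=O_p(\sqrt{\ln d/n})$, and $H=\tilde S-S_U$ satisfies $\max_{c,c'}|H_{cc'}|=O_p(\ln n/n)$.*
- **(c)** *Suppose that (C2) holds and $\kappa(\Sigma)=O(1)$. For any non-random set $\mathcal X$ of at most $n^2$ vectors with $\|x\|_\Sigma=1$,*
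$$
\max_{x,x'\in\mathcal X}|x^\top Hx'|=O_p\Big(\frac{\sqrt d\ln n+(\ln n)^2}{n}\Big),\qquad\max_{x\in\mathcal X}\|Hx\|=O_p\Big(\frac{\ln n}{\sqrt n}\Big).
$$

*Proof.* (a) Let $q_i=\Phi^{-1}(i/(n+1))$. The function $\Phi^{-1}(s)^2$ has integral one, is monotone on each half of $(0,1)$, and is at most $2\ln(1/\min(s,1-s))$. Comparing sums with integrals gives $n^{-1}\sum_iq_i^2=1+O(\ln n/n)$.

(b) Let $Z_c$ and $\hat Z_c$ denote columns, with empirical distributions $\mu_n$ and $\nu_n$. Then $\|\hat Z_c-Z_c\|=\sqrt n\,\mathcal W_2(\mu_n,\nu_n)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.

By [5], $\mathbb E\,\mathcal W_2^2(\mu_n,\Phi)=O(\ln\ln n/n)$. Also,
$$
\mathcal W_2^2(\nu_n,\Phi)=\sum_i\int_{(i-1)/n}^{i/n}(\Phi^{-1}(s)-q_i)^2\,ds=O(\ln n/n).
$$
Indeed, the two outer cells are handled by the bound in (a). Since $i/(n+1)$ lies in the $i$-th cell, the others contribute at most $(2\Phi^{-1}(1-1/n))^2/n$ in total.

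Sorting is 1-Lipschitz, so $\|\hat Z_c-Z_c\|$ is a 1-Lipschitz function of $Z_c$. By Gaussian concentration, $\max_c\|\hat Z_c-Z_c\|\le C\sqrt{\ln n}$ with probability tending to one.

Define
$$
Q_{cc}=\hat Z_c^\top Z_c/\|Z_c\|^2,\qquad N_c=\hat Z_c/Q_{cc}-Z_c,\qquad\tilde S=(Z+N)^\top(Z+N)/n .
$$
Here $Q_{cc}>0$ almost surely, because $\hat Z_c$ is centered and ordered like $Z_c$. The identity $2\hat Z_c^\top Z_c=\|\hat Z_c\|^2+\|Z_c\|^2-\|\hat Z_c-Z_c\|^2$, with (a) and (G), gives the bound on $Q-I$.

The vector $Q_{cc}N_c$ is the component of $\hat Z_c-Z_c$ orthogonal to $Z_c$. Hence $\max_c\|N_c\|\le b_n:=C\sqrt{\ln n}$ with probability tending to one.

For $\|x\|_\Sigma=1$, write $Zx=(\Sigma x)_cZ_c+\zeta$. The vector $\zeta$ is independent of $Z_c$ and has independent centered normal entries of variance at most one. Given $Z_c$, the variable $N_c^\top Zx=N_c^\top\zeta$ is thus centered normal with variance at most $\|N_c\|^2$. For any non-random set $\mathcal X$ of at most $n^2$ such vectors, a union bound gives
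$$
\max_c\max_{x\in\mathcal X}|N_c^\top Zx|=O_p(\ln n). \tag{11}
$$
Since $nH=N^\top Z+Z^\top N+N^\top N$, taking the coordinate vectors for $\mathcal X$ proves (b).

(c) Write $\kappa=\kappa(\Sigma)$. By (K2), the joint covariance of the columns $Z_c\sim\mathcal N(0,I_n)$ is at most $\kappa I$. Under this condition, [6, Theorem 1] states that
$$
\mathbb E\prod_cf_c(Z_c)\le\prod_c\big(\mathbb Ef_c(Z_c)^\kappa\big)^{1/\kappa}\qquad\text{for all measurable }f_c\ge0.
$$

The vectors $\bar N_c=N_c\mathbb 1\{\|N_c\|\le b_n\}$ are identically distributed, and each is an odd function of $Z_c$. Let $s^2=1/(2\kappa^3b_n^2)$. For $g\in\mathbb R^n$, put $\psi(g)=\mathbb E\exp(\kappa^3s^2(g^\top\bar N_1)^2/2)\ge1$.

For $x\in\mathcal X$, (K2) gives $\|x\|^2\le\kappa$. Using $\cosh t\le\exp(t^2/2)$ and Jensen's inequality,
$$
\mathbb E\exp(s\,g^\top\bar Nx)\le\prod_c\big(\mathbb E\cosh(\kappa sx_cg^\top\bar N_c)\big)^{1/\kappa}\le\prod_c\psi(g)^{x_c^2/\kappa^2}\le\psi(g).
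$$
Integrating over $g\sim\mathcal N(0,I_n)$ yields
$$
\mathbb E\exp(s^2\|\bar Nx\|^2/2)\le(1-\kappa^3s^2b_n^2)^{-1/2}=\sqrt2 .
$$
Since $\bar N=N$ with probability tending to one, Markov's inequality and a union bound give $\max_{x\in\mathcal X}\|Nx\|=O_p(\ln n)$.

The first claim now follows from (11) and $\|x\|_1\le\sqrt{\kappa d}$. For the second, write $nHx=N^\top Zx+(Z+N)^\top Nx$. The first term has norm $O_p(\sqrt d\ln n)$ by (11). The second has norm $O_p(\sqrt n\ln n)$, because $\|Z\|=O_p(\sqrt n)$ by (G) and $\|N\|=O_p(\sqrt{d\ln n})=O_p(\sqrt n)$ by (C2). ∎
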